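# The cost of marginal control for log-concave posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive path sampling estimates the tails of a marginal posterior density by sampling from a joint distribution in which that marginal has been replaced with a flatter one. The replacement can destroy log-concavity. We determine how much it can increase the Poincaré constant, which is the relaxation time of the Langevin diffusion. Suppose that the posterior is log-concave, and that the marginal of $k$ parameters is replaced by a log-concave density supported where the original marginal is at least $e^{-M}$ times its maximum, with $M\ge1$. We prove that the relaxation time grows by a factor of at most $CM(M+k)^2$. The bound needs no smoothness and does not depend on the number of other parameters. When $M$ exceeds a constant multiple of $\log 2k$, we construct posteriors for which the uniform target attains this bound. In the same range, we construct posteriors for which no target giving constant mass to both center and tail improves on it by more than a logarithmic factor. The worst-case cost is therefore cubic in $M$ for one parameter, and it can be exponential in $M$ when $k$ is unrestricted.

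## 1. Introduction

Let $p(\theta,\lambda)$ be a posterior density, where $\lambda\in\mathbb R^k$ is of interest and $\theta\in\mathbb R^d$ holds the other parameters. To estimate the marginal $p(\lambda)$ in its tails, Yao et al. (2025) use *marginal control*. They choose a target marginal $\nu$ and adapt the sampler toward

$$p_\nu(\theta,\lambda)=p(\theta,\lambda)\frac{\nu(\lambda)}{p(\lambda)}=p(\theta\mid\lambda)\,\nu(\lambda).\tag{1}$$

Their error bound, for scalar $\lambda$, improves with the smallest value of the sampled marginal density, which motivates a uniform target. That bound assumes independent draws. In practice the draws come from a Markov chain, and two questions arise:

1. If a local sampler mixes quickly on $p$, how slowly can it mix on $p_\nu$?
2. Can a better choice of $\nu$ avoid the slowdown?

We answer both for log-concave posteriors. Even in this class, (1) multiplies $p$ by the log-convex function $1/p(\lambda)$, and the result can be multimodal.

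Define the *depth* of a point and the highest density region of depth $M$ by

$$U(\lambda)=\log\frac{\sup_{\lambda'}p(\lambda')}{p(\lambda)},\qquad \Lambda_M=\{\lambda:U(\lambda)\le M\}.$$

The table gives the worst-case order of the relaxation time of $p_\nu$ over log-concave $p$ and log-concave targets on $\Lambda_M$. The upper bounds hold for all $M\ge1$, $k$, and $d$. The first row is attained for $k=1$, and the other two are attained whenever $M\ge C_0\log 2k$.

| Assumption on the log-concave posterior | Relaxation time after control |
|---|---|
| Strongly log-concave with constant 1 | $M$ |
| Log-Sobolev constant at most 1 | $M(M+k)$ |
| Relaxation time at most 1 | $M(M+k)^2$ |

For $k=1$, one might expect $M^2$ in the last row, since an exponential tail reaches depth $M$ at distance $M$ and a diffusion covers that distance in time $M^2$. The extra factor arises because control can create a narrow passage between two parts of the distribution.

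### 1.1. Previous work

Distributions of the form (1) appear in umbrella sampling (Torrie and Valleau, 1977), in free energy methods for Bayesian inference (Chopin et al., 2012), and as cut distributions (Plummer, 2015). For a uniform target, the perturbation principle of Holley and Stroock (1987) compares $p_\nu$ to the restriction of $p$ at a cost of $e^M$.

The closest result to ours is the transference principle of Milman (2009, 2012); see also Barthe and Milman (2013). If a *log-concave* measure has density at most $e^M$ relative to $p$, its relaxation time is at most $CM^2$ times that of $p$. Our upper bound applies Milman's theorem to log-concave pieces of $p_\nu$. Our examples show that the quadratic conclusion fails for $p_\nu$ itself, although both its marginal and its conditionals are log-concave.

Two-scale analyses of adaptive biasing (Lelièvre et al., 2008; Lelièvre, 2009) assume uniform functional inequalities for the conditionals and a bound on mixed derivatives of the log density. Decomposition bounds (Madras and Randall, 2002; Chen et al., 2021; Qin, 2026) take the constants of the components and their overlap as inputs. We derive the corresponding inputs from log-concavity and a single constant of the original posterior. In related settings, Dinner et al. (2020) analyze stratified sampling of tails, and Chehab et al. (2025) show that geometric tempering can worsen functional inequalities.

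### 1.2. Outline

Section 2 collects the published inequalities that we use. Section 3 gives the upper bounds, Section 4 states the lower bounds, and Section 5 proves them by constructing examples. Section 6 discusses consequences and limitations. The two main steps of the upper bound are proved in the appendices.

## 2. Estimates of the relaxation time

The relaxation time $\tau(\mu)$ and the log-Sobolev constant $\tau_{\rm LS}(\mu)$ of a probability measure are the smallest constants such that

$$\mathrm{Var}_\mu\, g\le\tau(\mu)\,\mathrm E_\mu|\nabla g|^2,\qquad \mathrm{Ent}_\mu\, g^2\le2\tau_{\rm LS}(\mu)\,\mathrm E_\mu|\nabla g|^2$$

for all smooth compactly supported $g$. When $\mu$ has a density, these inequalities extend to bounded Lipschitz $g$. We have $\tau\le\tau_{\rm LS}$. Either constant of a product measure is the largest constant of its factors, and a $b$-Lipschitz map multiplies either constant by at most $b^2$ (Bakry et al., 2014).

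Throughout, $M\ge1$, and $c,C$ denote positive absolute constants that may change between occurrences. Marginals of log-concave densities are log-concave, so $U$ is convex and $\Lambda_M$ is a bounded convex set.

**Bounded perturbation.** If the supremum of $d\mu'/d\mu$ is at most $b$ times its infimum, then $\tau(\mu')\le b\,\tau(\mu)$ (Holley and Stroock, 1987).

**Concentration.** For every 1-Lipschitz $f$ and $r\ge0$ (Bobkov and Ledoux, 1997),

$$\mu\left(|f-\mathrm E_\mu f|\ge r\sqrt{\tau(\mu)}\right)\le6e^{-r}.\tag{2}$$

**Log-concave measures.** If $\mu$ is log-concave on an affine subspace, then (Milman, 2009)

$$\tau(\mu)\le C\Big(\sup_{f\ 1\text{-Lipschitz}}\ \inf_{b\in\mathbb R}\mathrm E_\mu|f-b|\Big)^2.\tag{3}$$

If also $\mathrm E_\mu\exp(|Z|^2/r^2)\le2$, then $\tau_{\rm LS}(\mu)\le Cr^2$ (Bobkov, 1999). A density is $\alpha$-strongly log-concave if it remains log-concave after multiplication by $e^{\alpha|z|^2/2}$. In that case $\tau\le1/\alpha$ (Brascamp and Lieb, 1976).

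**Transport.** Write $W_2$ for the quadratic Wasserstein distance. Otto and Villani (2000) prove that

$$W_2(q,\mu)^2\le2\tau_{\rm LS}(\mu)\,\mathrm{KL}(q\,\|\,\mu).\tag{4}$$

If $(X_0,X_1)$ is the $W_2$-optimal coupling of densities $f_0,f_1$, then $X_\eta=(1-\eta)X_0+\eta X_1$ has a density $f_\eta$ satisfying (McCann, 1997)

$$f_\eta(X_\eta)\le f_0(X_0)^{1-\eta}f_1(X_1)^\eta\quad\text{almost surely}.\tag{5}$$

**Localization.** Let $\nu$ be a log-concave density on a compact convex set $T$. Let $G_1,G_2$ be continuous on $T$, with $\int G_1\,d\nu=0$ and $\int G_2\,d\nu>0$. Then the same two relations hold for some log-concave probability measure on a segment or a point of $T$ (Lovász and Simonovits, 1993; Kannan et al., 1995). The use of such reductions for Poincaré inequalities goes back to Payne and Weinberger (1960).

## 3. Upper bounds for marginal control

**Theorem 1.** *Let $p$ be a log-concave density on $\mathbb R^d\times\mathbb R^k$, let $M\ge1$, and let $\nu$ be a log-concave density supported in $\Lambda_M$. Then*

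$$\tau(p_\nu)\le CM(M+k)^2\,\tau(p),\tag{6}$$

$$\tau(p_\nu)\le CM(M+k)\,\tau_{\rm LS}(p).\tag{7}$$

*If $p$ is $\alpha$-strongly log-concave, then $\tau(p_\nu)\le CM/\alpha$.*

The proof separates the cost of mixing within log-concave pieces from the cost of joining them. Call a probability measure a *strip* if it has density proportional to $p(\theta,\lambda)e^{a\cdot\lambda}$ on $\mathbb R^d\times I$, where $a\in\mathbb R^k$ and $I\subset\Lambda_M$ is a segment or a point. Every strip is log-concave. Let $\sigma^2$ be the supremum of the relaxation times of all strips.

**Proposition 1.** *Under the assumptions of Theorem 1, $\tau(p_\nu)\le CM\sigma^2$.*

Strips can be singular with respect to $p$, so their concentration does not follow from a density comparison. Let $\pi_\lambda$ be the law of $(\theta,\lambda)$ when $\lambda$ is fixed and $\theta\sim p(\cdot\mid\lambda)$.

**Proposition 2.** *If $p$ is log-concave and $\lambda\in\Lambda_M$, then*

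$$W_2(\pi_\lambda,p)^2\le C\min\left\{(M+k)^2\tau(p),\ (M+k)\tau_{\rm LS}(p)\right\}.$$

We prove these propositions in Appendices A and B.

*Proof of Theorem 1.* A strip $\mu$ is a mixture of measures $\pi_\lambda$ with $\lambda\in\Lambda_M$. Thus, for every 1-Lipschitz $f$,

$$\mathrm E_\mu|f-\mathrm E_pf|\le\sqrt{\tau(p)}+\sup_{\lambda\in\Lambda_M}W_2(\pi_\lambda,p).$$

By (3), $\sigma^2$ obeys the bound in Proposition 2, up to a constant. Proposition 1 now gives (6) and (7). If $p$ is $\alpha$-strongly log-concave, so is every strip, and $\sigma^2\le1/\alpha$. □

## 4. Lower bounds and sharpness

The last bound in Theorem 1 is attained by a standard normal posterior with $k=1$, since the uniform distribution on $\Lambda_M$ then has variance $2M/3$. The other two bounds are also sharp.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every $k\ge1$ and $M\ge C_0\log2k$, there is a log-concave density $p$ on $\mathbb R\times\mathbb R^k$ such that, for $\nu$ uniform on $\Lambda_M$,*

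$$\tau(p_\nu)\ge cM(M+k)^2\,\tau(p).$$

*There is another such density for which $\tau(p_\nu)\ge cM(M+k)\,\tau_{\rm LS}(p)$.*

The next result allows the target to be chosen with full knowledge of the posterior. The target need not be log-concave.

**Theorem 3.** *For every $k\ge1$ and $M\ge C_0\log2k$, there is a log-concave density $p$ on $\mathbb R\times\mathbb R^k$ such that $\Lambda_M\setminus\Lambda_{M/2}$ has positive volume and every probability density $\nu$ on $\Lambda_M$ satisfies*

$$\tau(p_\nu)\ge c\,\nu(\Lambda_{M/20})\,\nu(\Lambda_M\setminus\Lambda_{M/2})\,\frac{M(M+k)^2}{\log(M+k)}\,\tau(p).$$

**Corollary 1.** *Let $S(M,k)$ be the supremum of $\tau(p_\nu)/\tau(p)$ over all $d$ and all log-concave $p$, with $\nu$ uniform on $\Lambda_M$. For $M\ge C_0\log2$,*

$$cM^3\le S(M,1)\le CM^3,\qquad \sup_kS(M,k)\ge ce^{cM}.$$

*Proof.* Combine Theorems 1 and 2 with $k=1$. For the last claim, take $k=\lfloor e^{M/C_0}/2\rfloor$ in Theorem 2. □

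**Remarks**

1. Suppose that (1) is formed with an estimate of $\log p(\lambda)$ whose error on $\Lambda_M$ is at most $\epsilon$. By bounded perturbation, all the bounds change by a factor of at most $e^{2\epsilon}$.

2. Rescaling by the covariance matrix does not remove the extra factor of $M$. In the first example of Theorem 2 with $k=1$, both eigenvalues of the covariance of $p_\nu$ have order $M^2$ (Section 5.2). After whitening, the relaxation time is still at least $cM$. For a whitened log-concave density in the plane, it is bounded by (3).

3. The lower bounds also constrain Hamiltonian Monte Carlo, in line with the square-root limit on acceleration of Eberle and Lörler (2024). Consider stationary exact dynamics $Z_T$ with identity mass matrix and momentum refreshed at times independent of the state. At each time the velocity is standard normal and independent of the position, so Cauchy–Schwarz gives
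$$\mathrm E\big(g(Z_T)-g(Z_0)\big)^2\le T^2\,\mathrm E|\nabla g|^2.$$
Some function therefore has autocorrelation at least $1-T^2/\tau(p_\nu)$. For $k=1$, decorrelation can require integration time of order $M^{3/2}\sqrt{\tau(p)}$.

## 5. Examples

We first show how to place a prescribed family of conditional distributions in the tail of a rapidly mixing posterior. Sections 5.2 and 5.3 then choose the family. Put

$$L=M+k,\qquad N=M/40,\qquad R=L^{1/\beta},\qquad\beta\in\{1,2\}.$$

Taking $C_0$ large makes $M/\log L$ as large as we need. In particular, $\log L\le M/100$.

### 5.1. A widening posterior: Placing conditionals in the tail

Write $\lambda=(s,y)$ with $s\in\mathbb R$ and $y\in\mathbb R^{k-1}$, and set

$$x=\frac\theta R,\qquad t=\frac{k(s-4R)}R,\qquad z=\Big(\frac s{6R}\Big)^\beta.$$

Let $\Gamma$ be a continuous convex function on $[-1,1]\times\mathbb R$ with

$$0\le\Gamma(x,t)\le N(1+|t|).\tag{8}$$

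Define $p\propto e^{-V}$ on the set

$$s\ge0,\qquad t\le2,\qquad|\theta|\le\min(1+s,R),\qquad\max_i|y_i|\le1-z/2,$$

where

$$V=\frac{Mz}4+\big(\Gamma(x,t)+2N(t+1)\big)_++2M(t-1)_+.\tag{9}$$

The set and the function $V$ are convex, so $p$ is log-concave. On this set, $s\le6R$ and $0\le z\le1$.

**Lemma 1.** *This density has the following properties, with all sets taken within its support.*

1. *If $\beta=1$, then $\tau(p)\le C$. If $\beta=2$, then $\tau_{\rm LS}(p)\le C$.*
2. *For $t\ge-1$, the conditional density of $x$ given $\lambda$ is proportional to $e^{-\Gamma(x,t)}$ on $[-1,1]$.*
3. *We have $\Lambda_{M/20}\subset\{t<-1\}$ and $\{t\le1\}\subset\Lambda_{M/2}$. Moreover, $\Lambda_M=\{t\le t_M\}$ for some $t_M\in(1,2)$, and $\Lambda_M\setminus\Lambda_{M/2}$ has positive volume.*
4. *Under the uniform distribution on $\Lambda_M$, $\Pr(t\le-1)\ge1/2$, and the density of $t$ varies by a factor of at most $e$ on $[-1,t_M]$.*

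*Proof.* By (8), the middle term of (9) vanishes for $t\le-3$, and hence for $s\le R$.

For part 1, the marginal density of $(\theta,s)$ is proportional to $e^{-V}(1-z/2)^{k-1}$. This function is at least $c$ on $[-1,1]\times[0,1]$, and everywhere it is at most

$$\exp\big(-Mz/4-(k-1)z/2\big)\le e^{-Lz/8}\le e^{-cs^\beta}.$$

Since $|\theta|\le1+s$, this log-concave marginal has a bounded first moment when $\beta=1$ and uniformly sub-Gaussian tails when $\beta=2$. Its relevant constant is bounded by (3) or by Bobkov's theorem.

Take the product of this marginal with the uniform distribution of $v\in[-1,1]^{k-1}$. Then $p$ is the image of the product under

$$(\theta,s,v)\mapsto\big(\theta,s,(1-z/2)v\big).$$

This map is 2-Lipschitz, because $|v|\le\sqrt k\le R$ and $dz/ds\le1/(3R)$. Part 1 follows.

If $t\ge-1$, then $s\ge3R$, and the argument of the first positive part in (9) is nonnegative. This proves part 2.

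For part 3, $p(\lambda)$ is proportional to $m(s)=\int e^{-V}d\theta$ on its support. The interval of integration has length between $2$ and $2R$, and $m(0)=2$. Thus $2\le\sup m\le2R$, and

$$\min_\theta V-\log R\le U\le\max_\theta V+\log R.$$

For $t\ge-1$ we have $z\ge1/4$, so $U\ge M/16-M/100>M/20$. For $t\le1$ we have $V\le M/4+6N$, so $U<M/2$. At $t=2$ we have $U>M$. Part 3 follows because $U$ is a continuous convex function of $s$.

Finally, under the uniform distribution on $\Lambda_M$, the density of $s$ is proportional to $(1-z/2)^{k-1}$. It is nonincreasing, so $\Pr(s\le3R)\ge1/2$. Its logarithmic derivative has magnitude at most $k/(3R)$, while $-1\le t\le2$ corresponds to an interval of length $3R/k$. This proves part 4. □

For a function of $(x,t)$, the gradient in the original coordinates satisfies

$$|\nabla g|^2=R^{-2}\left((\partial_xg)^2+k^2(\partial_tg)^2\right).\tag{10}$$

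### 5.2. A narrow passage: The cost of a uniform target

*Proof of Theorem 2.* We make the conditional distribution of $x$ cross from one end of $[-1,1]$ to the other within a range of $t$ of order $1/M$.

For $u\in\mathbb R$ and $a>0$, define

$$h(u,a)=\sup_{0\le r<1}\Big(ru-\frac{ar}{1-r}\Big)=\begin{cases}(\sqrt u-\sqrt a)^2,&u\ge a,\\0,&u<a.\end{cases}$$

This function is jointly convex, nonincreasing in $a$, and lies between $0$ and $u_+$. With $b=N/2$, take

$$\Gamma(x,t)=h(bt,2+x)+h(-bt,2-x)+b\Big(\frac{x-1}4-t\Big)_+.$$

It is convex and satisfies $0\le\Gamma\le N|t|$, so Lemma 1 applies. We use the identity

$$h(u,5/2)-h(u,11/4)=(\sqrt{11}-\sqrt{10})\sqrt u-\tfrac14,\qquad u\ge3.\tag{11}$$

For $t\ge0$, only the first term of $\Gamma$ is present, and the conditional density of $x$ is nondecreasing. Comparing $[-1,1/2]$ with $[3/4,1]$ gives

$$\Pr(x\le\tfrac12\mid t)\le6e^{-\Gamma(1/2,t)+\Gamma(3/4,t)}\le Ce^{-c\sqrt{bt}}.$$

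Monotonicity also gives $\Pr(x\ge\frac12\mid t)\ge1/4$.

For $-1\le t\le0$, the first term vanishes and the other two are nondecreasing in $x$. Comparing $[-1/2,1]$ with $[-1,-3/4]$ and using (11) gives

$$\Pr(x\ge-\tfrac12\mid t)\le Ce^{-c\sqrt{b|t|}}.$$

If $t\le-1/2$, the third term is linear in $x$ with slope $b/4$, and this probability is at most $6e^{-b/16}$.

Let $\chi$ equal $0$ below $-1/2$, equal $1$ above $1/2$, and be linear in between. Let $\xi$ rise from $0$ to $1$ in the same way on $[-1,-1/2]$. Set $g=\chi(x)\xi(t)$, and let $\nu_0$ be the density of $t$ at zero under the uniform target. By Lemma 1,

$$\mathrm{Var}_{p_\nu}\,g\ge\Pr(g=0)\Pr(g=1)\ge\frac12\cdot\frac{\nu_0}{4e}.$$

The derivative $\partial_xg$ vanishes unless $|x|\le1/2$ and $t\ge-1$. The derivative $\partial_tg$ vanishes unless $x\ge-1/2$ and $-1\le t\le-1/2$. Hence (10) gives

$$\mathrm E_{p_\nu}|\nabla g|^2\le\frac{C\nu_0}{R^2}\left(\int_{\mathbb R}e^{-c\sqrt{b|t|}}dt+k^2e^{-b/16}\right)\le\frac{C\nu_0}{R^2M},$$

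where the last step uses $M\ge C_0\log2k$. Thus $\tau(p_\nu)\ge cMR^2$. Part 1 of Lemma 1, with $\beta=1$ and $\beta=2$, gives the two claims. □

To verify Remark 2, take $k=\beta=1$. Then $p_\nu$ is supported in $[-R,R]\times[0,6R]$, and its density is at least $1/(12R^2)$ on $[-R/2,R/2]\times[R/2,R]$. Its variance in every direction therefore has order $R^2$, with $R=M+1$.

### 5.3. A winding ridge: The cost of any target

A tailored target could put extra mass on a single passage. We prevent this by making the conditional distribution cross $[-1,1]$ many times.

*Proof of Theorem 3.* Take $\beta=1$ and set

$$H=48\log L,\qquad n=\Big\lfloor\sqrt{N/(20H)}\Big\rfloor\ge1,\qquad\omega=\pi n/2,\qquad\gamma(t)=-\cos\big(\omega(t+1)\big).$$

On $[-1,1]^2$, define

$$\Gamma_0(x,t)=H\big(x-\gamma(t)\big)^2+2H\omega^2t^2.$$

Its Hessian in direction $(v_1,v_2)$ is

$$2H(v_1-\gamma'v_2)^2+\big(4H\omega^2-2H(x-\gamma)\gamma''\big)v_2^2\ge0.$$

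Also $|\partial_t\Gamma_0|\le8H\omega^2\le N$ and $\Gamma_0(x,0)\le N$. Consequently

$$\Gamma(x,t)=\min_{|t'|\le1}\big(\Gamma_0(x,t')+N|t-t'|\big)$$

is convex, satisfies (8), and agrees with $\Gamma_0$ on the square. We apply Lemma 1 to it. For $|t|\le1$, comparison with the points within $1/6$ of $\gamma(t)$ gives

$$\Pr\big(|x-\gamma(t)|>\tfrac13\mid t\big)\le\frac{2e^{-H/9}}{e^{-H/36}/6}=12L^{-4}.\tag{12}$$

We construct a function that counts the crossings. With $\chi$ as above and $r=n(t+1)/2$, put

$$g_{-1}=0,\qquad g_j(x)=j+\chi\big((-1)^jx\big)\quad(0\le j<n),\qquad g_n=n.$$

Let $g=0$ for $r\le0$. For each $0\le j<n$, interpolate linearly in $r$ from $g_{j-1}$ to $g_j$ on $[j,j+1/6]$. Interpolate from $g_{n-1}$ to $g_n$ on $[n-1/6,n]$. Outside these intervals, keep $g$ constant in $r$. Then $|\partial_xg|\le1$ and $|\partial_tg|\le6n$.

On the interval that joins $g_{j-1}$ to $g_j$, we have $(-1)^{j-1}\gamma(t)\ge\cos(\pi/6)>5/6$. If $|x-\gamma(t)|\le1/3$, it follows that $g_{j-1}(x)=g_j(x)=j$, so $\partial_tg=0$. By (10) and (12), for almost every $\lambda$,

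$$\mathrm E\big(|\nabla g|^2\mid\lambda\big)\le L^{-2}\big(1+432k^2n^2L^{-4}\big)\le CL^{-2}.$$

The same bound holds after averaging over any density $\nu$. By Lemma 1, $g=0$ on $\Lambda_{M/20}$ and $g=n$ on $\Lambda_M\setminus\Lambda_{M/2}$. Therefore

$$\tau(p_\nu)\ge cn^2L^2\,\nu(\Lambda_{M/20})\,\nu(\Lambda_M\setminus\Lambda_{M/2}).$$

Since $n^2\ge cM/\log L$ and $\tau(p)\le C$, the theorem follows. □

## 6. Discussion

### 6.1. Selecting the target marginal

Yao et al. (2025) prefer the uniform target for its robustness. Our results support that choice in the worst case over log-concave posteriors. In the range of Theorem 3, optimizing among targets that give constant mass to both center and tail saves at most a factor of order $\log(M+k)$. We do not know whether this saving can be achieved. For a particular posterior, a tailored target may help much more.

### 6.2. Dimension limitations

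The number of uncontrolled parameters has no effect on our bounds. The number of controlled parameters does. In Section 5, the shrinking cross-sections in $y$ make large values of $s$ rare without reducing the density $p(\lambda)$. The conditional distribution of $\theta$ can then have width of order $k$ at depth of order $\log k$. This is the source of the exponential slowdown in Corollary 1, and it limits extensions of marginal control to large blocks of parameters.

### 6.3. Scope

Our results concern continuous-time mixing for a fixed controlled distribution. They do not cover discretization costs or convergence of the adaptive iteration, and the lower bounds do not cover position-dependent metrics or exact conditional updates of $\theta$. We have also not determined the worst-case order when $M<C_0\log2k$, although Theorem 1 remains valid there.

## Appendix A. Proof of Proposition 1

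Fix a smooth compactly supported $g$. We first work on a segment in the interior of $\Lambda_M$, parametrized by arclength $s$. On this segment, $U$ is convex and $0\le U\le M$. Let $\Delta$ be its second derivative, viewed as a nonnegative measure. For a half-open subinterval $I$ and a number $m$, put

$$\mathcal V(I,m)=\int_I\mathrm E\big((g-m)^2\mid s\big)ds,\qquad\mathcal E(I)=\int_I\mathrm E\big(|\nabla g|^2\mid s\big)ds.$$

### A.1. Short intervals

Suppose that $|I|\Delta(I)\le4$. The chord of $U$ over $I$ exceeds $U$ by at most $|I|\Delta(I)/4\le1$. Since $p(\theta\mid s)\propto p(\theta,s)e^{U(s)}$, the measure $p(\theta\mid s)\,d\theta\,ds$ on $\mathbb R^d\times I$ is a perturbation of a strip by a factor of at most $e$. Hence, for some $m_I$,

$$\mathcal V(I,m_I)\le e\sigma^2\mathcal E(I).\tag{13}$$

For two such intervals, we integrate $(m_I-m_{I'})^2\le2(g-m_I)^2+2(g-m_{I'})^2$ over their intersection to get

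$$|I\cap I'|\,(m_I-m_{I'})^2\le2e\sigma^2\big(\mathcal E(I)+\mathcal E(I')\big).\tag{14}$$

### A.2. A uniform target on an interval

We claim that every subinterval $J$ satisfies

$$\inf_m\mathcal V(J,m)\le C\big(1+|J|\Delta(J)\big)\sigma^2\mathcal E(J).\tag{15}$$

Starting from $J$, bisect every interval $I$ for which $|I|\Delta(I)>1$. No interval shorter than $1/\Delta(J)$ is split, so the process ends with a partition $I_1,\dots,I_n$, listed from left to right.

The split intervals that are minimal under inclusion are disjoint, and each has $1/|I|<\Delta(I)$. Their reciprocal lengths therefore sum to at most $\Delta(J)$. Every split interval contains a minimal one, and reciprocal lengths halve along each chain of ancestors. The sum over all split intervals is thus at most $2\Delta(J)$. Splitting $I$ increases the sum of reciprocal lengths in the partition by $3/|I|$, so

$$\sum_j\frac1{|I_j|}\le\frac1{|J|}+6\Delta(J).\tag{16}$$

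Let $b_j=\min(|I_j|,|I_{j+1}|)$, and let $B_j$ be the interval of length $2b_j$ centered at the common endpoint of $I_j$ and $I_{j+1}$. Then $\Delta(B_j)\le2/b_j$, so (13) applies to $B_j$.

Consider the chain $I_1,B_1,I_2,\dots,B_{n-1},I_n$. Every point lies in at most three of its members, and $B_j$ overlaps each of its neighbors in length $b_j$. By (14), (16), and Cauchy–Schwarz,

$$\max_j(m_{I_j}-m_{I_1})^2\le C\sigma^2\mathcal E(J)\sum_j\frac1{b_j}\le C\sigma^2\mathcal E(J)\Big(\frac1{|J|}+\Delta(J)\Big).$$

Combining this with (13) on the partition proves (15), with $m=m_{I_1}$.

### A.3. A log-concave target on a segment

Let $w$ be a log-concave probability density on the segment, with distribution function $F$. For $j\in\mathbb Z$, define $s_j$ by $F(s_j)=2^{j-1}$ when $j\le0$ and $F(s_j)=1-2^{-j-1}$ when $j\ge0$. Let $J_j=[s_{j-1},s_{j+1})$.

The function $\phi=w\circ F^{-1}$ is positive on $(0,1)$. It is concave, because its derivative is $(\log w)'\circ F^{-1}$. Thus $\phi(v)/v$ is nonincreasing and $\phi(v)/(1-v)$ is nondecreasing. It follows that $w$ varies by a factor of at most $16$ on $[s_{j-2},s_{j+2}]$.

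The four constituent intervals of $[s_{j-2},s_{j+2}]$ have comparable masses, and hence comparable lengths. Since $U$ is convex and lies in $[0,M]$,

$$\Delta(J_j)\le\frac M{s_{j+2}-s_{j+1}}+\frac M{s_{j-1}-s_{j-2}}\le\frac{CM}{|J_j|}.$$

Write $E_j=\int_{J_j}\mathrm E(|\nabla g|^2\mid s)\,w(s)\,ds$. By (15), there are numbers $m_j$ with

$$\int_{J_j}\mathrm E\big((g-m_j)^2\mid s\big)\,w(s)\,ds\le CM\sigma^2E_j.\tag{17}$$

The intersection $J_j\cap J_{j+1}$ has mass comparable to $2^{-|j|}$. As in (14),

$$2^{-|j|}(m_{j+1}-m_j)^2\le CM\sigma^2(E_j+E_{j+1}).\tag{18}$$

For $j\ge1$, Cauchy–Schwarz gives

$$(m_j-m_0)^2\le C2^{j/2}\sum_{i=0}^{j-1}2^{-i/2}(m_{i+1}-m_i)^2.$$

Multiply by $2^{-j}$, sum over $j$, and treat negative indices in the same way. With (18), this yields

$$\sum_j2^{-|j|}(m_j-m_0)^2\le C\sum_j2^{-|j|}(m_{j+1}-m_j)^2\le CM\sigma^2\sum_jE_j.$$

The intervals $J_j$ cover $w$-almost every point twice, and $J_j$ has mass at most $C2^{-|j|}$. Adding (17) over $j$, we obtain

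$$\mathrm{Var}_{p_w}\,g\le CM\sigma^2\,\mathrm E_{p_w}|\nabla g|^2.\tag{19}$$

If $w$ is a point mass, then $p_w$ is a strip, and (19) holds by the definition of $\sigma^2$.

### A.4. Several controlled parameters

By restriction and passage to the limit, we may assume that $\nu$ is supported on a compact convex set $T$ in the interior of $\Lambda_M$.

Conditional expectations of bounded continuous functions are continuous on $T$. Indeed, each slice over $T$ meets the interior of the convex support of $p$, so $p$ is continuous at almost every point of that slice. Dominated convergence then applies, because a log-concave density is bounded by an exponentially decaying function.

Let $A$ be the factor $CM\sigma^2$ in (19), and subtract a constant from $g$ so that $\mathrm E_{p_\nu}g=0$. Suppose that $\mathrm E_{p_\nu}g^2>A\,\mathrm E_{p_\nu}|\nabla g|^2$. Apply localization to

$$G_1(\lambda)=\mathrm E(g\mid\lambda),\qquad G_2(\lambda)=\mathrm E\big(g^2-A|\nabla g|^2\mid\lambda\big).$$

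This produces a log-concave measure $w$ on a segment or a point for which (19) fails, a contradiction. □

## Appendix B. Proof of Proposition 2

### B.1. Measures with bounded relative density

**Lemma 2.** *If $q$ is a probability density with $q\le e^Kp$ and $K\ge1$, then*

$$W_2(q,p)^2\le C\min\{K^2\tau(p),\ K\tau_{\rm LS}(p)\}.$$

*Proof.* The second bound follows from (4). For the first, rescale so that $\tau(p)=1$.

Let $B$ be any set with $p(B)\ge e^{-K}/2$, and put $f=\mathrm{dist}(\cdot,B)$. Since $f$ vanishes on $B$, (2) gives $\mathrm E_pf\le K+3$. Both $p$ and $q$ therefore give probability at most $6e^{K-r}$ to $\{f\ge K+3+r\}$. Consequently,

$$\mathrm E_pf^2+\mathrm E_qf^2\le CK^2.\tag{20}$$

Let $(X,Y)$ be an optimal coupling of $q$ and $p$. Kantorovich duality (Villani, 2009, Chapter 5) provides functions with $\varphi(x)-\psi(y)\le|x-y|^2$ everywhere and equality at $(X,Y)$ almost surely. Let $m$ be a median of $\psi(Y)$, and put

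$$B_1=\{\psi\le m\},\qquad B_2=\{\varphi\ge m\}.$$

Then $p(B_1)\ge1/2$. Since $\varphi(X)\ge\psi(Y)$ almost surely, we have $q(B_2)\ge1/2$, and hence $p(B_2)\ge e^{-K}/2$. The dual constraint gives

$$\varphi(X)\le m+\mathrm{dist}(X,B_1)^2,\qquad\psi(Y)\ge m-\mathrm{dist}(Y,B_2)^2.$$

Subtracting and applying (20) shows that $\mathrm E|X-Y|^2\le CK^2$. □

### B.2. Conditional distributions

Write $p_*=\sup_\lambda p(\lambda)$. Integrating $\sqrt{p(\lambda)p(\lambda_0)}\le p\big((\lambda+\lambda_0)/2\big)$ over $\lambda$ and maximizing over $\lambda_0$ gives $\mathrm E_pe^{U/2}\le2^k$.

Set $M'=M+4k$ and $\Lambda'=\Lambda_{M'}$. By Markov's inequality, $p(\Lambda')\ge1/2$, so

$$p_*\,\mathrm{vol}(\Lambda')\ge1/2.\tag{21}$$

Let $D=\sup_{\lambda\in\Lambda'}W_2(\pi_\lambda,p)$. This is finite, because $\Lambda'$ is bounded, $p(\lambda)$ is bounded below on it, and the joint density decays exponentially.

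Fix $\lambda\in\Lambda'$, and draw $\lambda'$ uniformly from $\Lambda'$. Given $\lambda'$, couple $\theta\sim p(\cdot\mid\lambda)$ and $\theta'\sim p(\cdot\mid\lambda')$ optimally. These couplings can be chosen measurably in $\lambda'$ (Villani, 2009, Chapter 5). Let $q$ be the law of

$$(\theta'',\lambda'')=\tfrac34(\theta,\lambda)+\tfrac14(\theta',\lambda').$$

By (5) and the joint log-concavity of $p$, the conditional density of $\theta''$ given $\lambda'$ is at most

$$\frac{p(\theta'',\lambda'')}{p(\lambda)^{3/4}p(\lambda')^{1/4}}\le\frac{e^{M'}}{p_*}\,p(\theta'',\lambda'').$$

The variable $\lambda''$ determines $\lambda'$ and has density at most $4^k/\mathrm{vol}(\Lambda')$. With (21), this shows that

$$q\le e^Kp,\qquad K=M'+k\log4+\log2\le C(M+k).$$

The construction also couples $q$ to $\pi_\lambda$, and $W_2(\pi_\lambda,\pi_{\lambda'})\le2D$. Hence

$$W_2(\pi_\lambda,q)^2\le\tfrac1{16}\,\mathrm E\,W_2(\pi_\lambda,\pi_{\lambda'})^2\le D^2/4.$$

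The triangle inequality and Lemma 2 now give

$$W_2(\pi_\lambda,p)\le\frac D2+C\min\{K^2\tau(p),\ K\tau_{\rm LS}(p)\}^{1/2}.$$

Taking the supremum over $\lambda\in\Lambda'$ and subtracting $D/2$ proves the proposition, since $\Lambda_M\subset\Lambda'$. □
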